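\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{\bf A pre-test can uniformly increase the power\\ of the best invariant robust test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies one-sided tests of the intercept of a simple regression model with unknown slope and scale. The error density has a bounded monotone score that is concave on the positive axis and satisfies a regularity condition. Huber's least favourable density and the logistic density qualify. The design is fixed, bounded and nondegenerate, and it is either symmetric about zero or has a fixed share of its points at zero. For all large samples, the locally best invariant test is shown to be dominated by a pre-test test (PTT), which first examines a suspected value of the slope. The two tests have exactly the same size under every continuous symmetric error distribution. Under the assumed density, the PTT has strictly greater power at every positive intercept, every slope and every scale. More generally, every invariant test that follows the M-statistic outside a fixed band is inadmissible in large samples. The balanced two-sample problem is a special case. The comparisons are exact, but the gain constructed is very small.
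\end{abstract}

\section{Introduction}

Uncertain prior information on one parameter often improves the estimation of another. Whether it can also improve a test has been asked since Bechhofer (1951) and Bozivich et al.\ (1956). For the intercept of a regression line, Saleh and Sen (1982) studied rank tests that follow a pre-test on the slope. Yunus and Khan (2007) did the same with the M-tests of Sen (1982). Their pre-test test can have more power than the test that ignores the prior information, but its size can also be well above the nominal level. This leaves the basic question open: can a pre-test raise the power everywhere while leaving the size unchanged?

There are good reasons to expect that it cannot. With normal errors the one-sided $t$-test is uniformly most powerful among similar tests (Lehmann and Romano, 2005, Chapter 5). Kopp-Schneider et al.\ (2020) use optimality properties of this kind to show that external information typically gives no gain in power under strict control of the size. Outside exponential families, Lehmann and Stein (1953) prove under regularity conditions that the best invariant test is admissible when the nuisance parameter is a single location; see also Brown and Fox (1974).

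The closest result in the other direction is the example of Portnoy and Stein (1971), in which a best invariant test is inadmissible in three or more dimensions. Marden and Perlman (1980) show that some familiar multivariate tests are dominated by other invariant tests. For estimation more is known. Stein (1964) improves the best equivariant estimator of a normal variance by a pre-test on the mean, and Brown (1968) treats other location and scale families. Brown (1990) and Spiess (2017) improve the estimator of one regression coefficient when the other regressors are random. To our knowledge, no corresponding result is available for best invariant tests in an ordinary regression with a fixed design.

Consider the model
\begin{equation}
X_i=\theta+\beta c_i+\sigma e_i,\qquad i=1,\ldots,n, \label{model}
\end{equation}
with known constants $c_i$, independent and identically distributed errors $e_i$, and unknown $\theta$, $\beta$ and $\sigma>0$. The problem is to test $H_0^\star:\theta=0$ against $\theta>0$. The slope is suspected to equal $\beta_0$. After subtracting $\beta_0c_i$ from $X_i$ we may take $\beta_0=0$. Three tests are involved.
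\begin{itemize}
\item \emph{The unrestricted test} (UT) ignores the suspected slope. It is invariant under changes of slope and scale.
\item \emph{The replacement test} (RT) is used when the suspected slope is accepted. It takes the place of the restricted test of Yunus and Khan (2007).
\item \emph{The pre-test test} (PTT) chooses between the two by a pre-test on the slope.
\end{itemize}

The objective is to answer the question affirmatively, for large $n$ and for the error densities and designs of Section 2. We take as the UT the locally best invariant test, or the most powerful invariant test against a local alternative. No invariant test can improve on these. We construct a PTT that has the same size for all continuous symmetric errors and, under the assumed density, greater power at all $\theta>0$, $\beta$ and $\sigma$. The suspected slope need not be close to the true one. The same proof shows that every invariant test that follows the M-statistic outside a fixed band is inadmissible, so no invariant correction within that band removes the defect.

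One idea comes from Stein (1964): acceptance of a pre-test suggests that the scale has been overestimated. This matters to a robust test, because the scale decides which residuals are treated as outliers. The size is kept fixed by the classical device of sign changes. The main work is to locate a profitable sign change for an arbitrary test, and to secure a gain at all alternatives at once.

Section 2 gives the assumptions and the M-estimators. The tests are defined in Section 3. Section 4 approximates the joint distribution of the residuals and the pre-test statistic. Section 5 treats near and distant alternatives, and Section 6 combines them into the main results. An example and concluding remarks are in Sections 7 and 8.

\section{The M-estimation}

Power is computed under the density $f\propto e^{-\rho}$, where $\rho(x)=\int_0^x\psi$. The score $\psi$ is assumed to be odd, nondecreasing, bounded, concave on $[0,\infty)$ and not identically zero. In addition, one of the following holds.
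\begin{description}
\item{(a)} $\psi$ is continuous and piecewise linear with finitely many knots.
\item{(b)} $\psi$ has three continuous derivatives, $\psi'(x)=O(x^{-2})$ as $x\to\infty$, and $\psi'$ is not a multiple of a normal density.
\end{description}
The score of Huber (1964) satisfies (a). The logistic score $\tanh(x/2)$ and the hyperbolic score $x/\sqrt{1+x^2}$ satisfy (b).

Put $k=\psi(\infty)$ and $L=\psi'(0)$. Then $0\le\psi'\le L$, and both $\rho(x)$ and $x\psi(x)$ lie between $|x|/C-C$ and $k|x|$ for some constant $C$. Define $\psi_0=\psi$ and
\[
\psi_\delta(x)=\frac{\rho(x+\delta)-\rho(x-\delta)}{2\delta}=\frac1{2\delta}\int_{-\delta}^{\delta}\psi(x+v)\,dv,\qquad \delta>0.
\]
This function is odd and nondecreasing. It is concave on $[0,\infty)$, because $\psi'(x+\delta)\le\psi'(x-\delta)$ for almost every $x\ge0$.

The design $\bc=(c_1,\ldots,c_n)$ may depend on $n$. For a fixed $\kappa\in(0,1]$, assume that $|c_i|\le1$, that $\sum c_i^2\ge\kappa n$, and that one of the following holds.
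\begin{description}
\item{(D1)} At least $\kappa n$ of the $c_i$ are zero.
\item{(D2)} The vector $-\bc$ is a permutation of $\bc$.
\end{description}
Under (D1), fix $m=\lfloor\kappa n/2\rfloor$ disjoint pairs of indices $(i,i')$ with $c_i=c_{i'}=0$. Under (D2), fix $m=\lfloor n/2\rfloor$ disjoint pairs with $c_{i'}=-c_i$; an unpaired index then has $c_i=0$. A \emph{sign change} $g$ replaces $(x_i,x_{i'})$ by $(-x_{i'},-x_i)$ on some set of pairs. It is an orthogonal map with $g\bc=\bc$. Hence $gX$ and $X$ have the same distribution whenever $\theta=0$ and the errors are symmetric.

The constrained M-estimators $\tilde\beta$ and $\tilde\sigma$ minimize
\[
n\log\sigma+\sum_{i=1}^n\rho\{(x_i-\beta c_i)/\sigma\}.
\]
We ignore the samples $x$ that are multiples of $\bc$, which have probability zero for continuous errors. The objective is convex and coercive in $(1/\sigma,\beta/\sigma)$, and its first term is strictly convex in $1/\sigma$. So $\tilde\sigma$ is unique. The minimizing slopes form an interval, and $\tilde\beta$ is its midpoint. The residual vector $r=r(x)=(x-\tilde\beta\bc)/\tilde\sigma$ satisfies
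\begin{equation}
\sum c_i\psi(r_i)=0,\qquad \sum r_i\psi(r_i)=n. \label{normal}
\end{equation}
A test is \emph{invariant} if it is unchanged by $x\mapsto sx+b\bc$ for $s>0$ and $b\in\mathbb R$, that is, if it is a function of $r$. Sign changes leave $\tilde\beta$ and $\tilde\sigma$ unchanged, and $r(gx)=gr(x)$.

Let $\cR$ be the set of residual vectors. It is bounded, by (\ref{normal}). Lebesgue measure is translation invariant and homogeneous of degree $n$. In the coordinates $x=\tilde\sigma r+\tilde\beta\bc$ it therefore equals $\mu(dr)\,\tilde\sigma^{n-2}d\tilde\sigma\,d\tilde\beta$, where $\mu$ is a finite measure on $\cR$ that is invariant under sign changes. Put
\[
\delta=\theta/\sigma,\qquad \eta=\beta/\sigma,\qquad t=\tilde\sigma/\sigma,\qquad u=(\tilde\beta-\beta)/\sigma .
\]
Under $f$, the density of $(r,t,u)$ with respect to $\mu(dr)\,dt\,du$ is a constant multiple of
\begin{equation}
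t^{n-2}q_r(t,u),\qquad q_r(t,u)=\exp\Big\{-\sum_{i=1}^n\rho(tr_i+uc_i-\delta)\Big\}. \label{dens}
\end{equation}

\section{The UT, RT and PTT}

\subsection{The unrestricted test (UT)}

The M-statistic for the intercept is $T_n^{UT}=n^{-1/2}\sum\psi(r_i)$. For $K>0$, let $\mathcal U_n(K)$ be the class of all invariant, possibly randomized, tests $\phi^{UT}$ with
\begin{equation}
\phi^{UT}=1\ \mbox{ if }\ T_n^{UT}>K,\qquad \phi^{UT}=0\ \mbox{ if }\ T_n^{UT}<-K. \label{band}
\end{equation}
Inside the band only measurability is required. For a fixed level $\alpha\in(0,1)$, the following tests belong to $\mathcal U_n(K)$ with $K$ independent of $n$.

The first is the score-type M-test of Sen (1982) and Yunus and Khan (2007), computed from the standardized residuals. Its critical value for $T_n^{UT}$ is a normal quantile times a standard error that is at most $k$.

The second, under (D2), is the randomization test that compares $T_n^{UT}$ with its $2^m$ values under sign changes. These values have mean square at most $2k^2$, so the critical value is bounded by Chebyshev's inequality. This test has size exactly $\alpha$ for all continuous symmetric errors.

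The third kind are the \emph{best invariant tests}. By this we mean the locally best invariant test, and the most powerful invariant test against $\delta=\lambda/\sqrt n$ for a fixed $\lambda>0$. Let $E_0(\cdot\mid r)$ denote conditional expectation under $f$ with $\theta=0$, so that $e_i=tr_i+uc_i$. By (\ref{dens}) and the Neyman--Pearson lemma, these tests reject for large values of
\[
U_0=E_0\Big\{\sum\psi(e_i)\Bigm| r\Big\}\quad\mbox{and}\quad
U_\delta=\frac1\delta\log E_0\Big[e^{\sum\{\rho(e_i)-\rho(e_i-\delta)\}}\Bigm| r\Big],
\]
respectively. For $n\ge3$, integration by parts in (\ref{dens}) gives
\begin{align*}
E_0\Big\{u\sum c_i\psi(e_i)\Bigm| r\Big\}&=1,\\
E_0\Big\{(t-1)\sum r_i\psi(e_i)\Bigm| r\Big\}&=1+(n-2)E_0(1-1/t\mid r).
\end{align*}
Together with (\ref{normal}), this yields
\begin{align*}
E_0\Big[\sum\{\psi(e_i)-\psi(r_i)\}(e_i-r_i)\Bigm| r\Big]
&=2+E_0\{(n-2)(1-1/t)-n(t-1)\mid r\}\\
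&\le2+(\sqrt n-\sqrt{n-2})^2\le3 .
\end{align*}
Each term of the sum is at least $\{\psi(e_i)-\psi(r_i)\}^2/L$. The Cauchy--Schwarz inequality then gives $|n^{-1/2}U_0-T_n^{UT}|\le\sqrt{3L}$.

Moreover, $U_0-Ln\delta/2\le U_\delta\le U_0$. The left inequality follows from Jensen's inequality. The right one holds because (\ref{dens}) is log-concave in $(t,u,\delta)$ and marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Finally, $E_0U_0^2\le k^2n$, so the critical values of $U_0$ and $U_\delta$ are $O(\sqrt n)$. Hence the best invariant tests satisfy (\ref{band}) for a fixed $K$.

\subsection{The replacement test (RT)}

The test $\phi^{RT}$ will be another invariant test. It is obtained from $\phi^{UT}$ by moving some rejection probability from certain residual vectors $r$ to their images $gr$ under sign changes. It is constructed in Section 6.

\subsection{The pre-test test (PTT)}

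The pre-test statistic is the standardized slope, estimated under $H_0^\star$:
\[
T_n^{PT}=\sqrt n\,\tilde\beta/\tilde\sigma=\sqrt n\,(\eta+u)/t .
\]
The pre-test accepts $\beta=0$ with probability $A(T_n^{PT})$, where
\begin{equation}
A(v)=1\{|v|\le\tau\}\ \mbox{ under (D1)},\qquad A(v)=\frac1{1+v^2}\ \mbox{ under (D2)}. \label{A}
\end{equation}
Here $\tau>0$ is any fixed critical value. The PTT is
\begin{equation}
\phi^{PTT}=A(T_n^{PT})\,\phi^{RT}+\{1-A(T_n^{PT})\}\,\phi^{UT}. \label{ptt}
\end{equation}

We say that a test $\phi^*$ \emph{improves on} $\phi$ if both of the following hold for all $\beta$ and $\sigma$.
\begin{description}
\item{(I1)} At $\theta=0$, $E\phi^*=E\phi$ for every continuous error distribution that is symmetric about zero.
\item{(I2)} Under $f$, the difference $E\phi^*-E\phi$ is positive for every $\theta>0$, and its derivative in $\theta$ is positive at $\theta=0$.
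\end{description}

\section{Joint distribution of the residuals and $T_n^{PT}$}

From now on $n$ is large, and $C$ denotes positive constants that may change from line to line. All constants and all $O$ and $o$ terms depend only on $\psi$, $\kappa$, $K$ and $\tau$. In particular, they are uniform in $\eta$ and do not depend on $\phi^{UT}$.

Let $W$ be either $A$ or the constant $1$. Define
\[
Q_r(t)=\int W\Big\{\frac{\sqrt n(\eta+u)}t\Big\}q_r(t,u)\,du,\qquad I_r=\int_0^\infty t^{n-2}Q_r(t)\,dt .
\]
Both depend on $\delta\ge0$ and $\eta$. By (\ref{dens}), for bounded measurable $\chi$,
\begin{equation}
E\{W(T_n^{PT})\chi(r)\}=f(0)^n\int\chi(r)I_r\,\mu(dr). \label{power}
\end{equation}
Let $P_r$ be the distribution of $(t,u)$ with density $Wt^{n-2}q_r/I_r$, and let $E_r$ be its expectation.

A sign change $g$ multiplies $q_r$ by $\exp\{-2\delta\sum_{i\in g}\psi_\delta(tr_i+uc_i)\}$, where the sum runs over both indices of each changed pair. Since $e^x\ge1+x$,
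\begin{equation}
I_{gr}\ge(1+2\delta\Gamma)I_r,\qquad \Gamma=-E_r\sum_{i\in g}\psi_\delta(tr_i+uc_i)\ge-kn. \label{flip}
\end{equation}

For $S\in\mathbb R^m$, let $x(S)$ be the vector in which both coordinates of the $j$th pair equal $S_j$ and the unpaired coordinates are zero. Sign changes act by changing the signs of the $S_j$. We use only vectors $S$ for which
\begin{equation}
2\sum_{j=1}^mS_j\psi(S_j)=n \label{scale}
\end{equation}
and all but at most $\kappa n/2$ coordinates of $x(S)$ are $O(1/n)$. Then $\sum|S_j|\le Cn$, and $x(S)$ solves (\ref{normal}). The minimizing slope is unique, since some coordinate with $c_i\ne0$ lies where $\psi'>0$. Thus $x(S)\in\cR$, and the map $x\mapsto r(x)$ is continuous at $x(S)$.

Call $r\in\cR$ \emph{near} $S$ if $\|r-x(S)\|_1\le n^{-2}$. By continuity, the points near $S$ have positive $\mu$-measure.

\subsection{Integration over the slope}

We show that there is a number $\Xi=\Xi(\delta,\eta)$, not depending on $S$, $r$ or $t$, such that for $r$ near $S$,
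\begin{equation}
\log Q_r(t)=\Xi-2\sum_j\rho(tS_j-\delta)+O(\log n+\delta+\sqrt n|t-1|+|\log t|). \label{Q}
\end{equation}
Replacing $r$ by $x(S)$ changes $\log q_r$ by at most $ktn^{-2}$, so we may take $r=x(S)$.

Under (D1), $Q_r(t)=e^{-2\sum\rho(tS_j-\delta)}Q^*(t)$. Here $Q^*(t)=\int Wq^*(u)\,du$, and $q^*$ is the factor of $q_r$ that comes from the unpaired indices. If $W=1$, then $Q^*$ is constant. If $W=A$, the integral is over an interval of length $2\tau t/\sqrt n$. As $\log q^*$ is $kn$-Lipschitz, the value of $q^*$ at either end is at most $C(n+\sqrt n/t)Q^*(t)$. The ends move at speed $\tau/\sqrt n$, so
\[
0\le(\log Q^*)'(t)\le C(\sqrt n+1/t).
\]
This proves (\ref{Q}) with $\Xi=\log Q^*(1)$.

Under (D2), write $q_r(t,u)=q_r(t,0)e^{-V(u)}$. The function $V$ is even and convex, and
\[
\max\{0,\ n|u|/C-Cn(1+t+\delta)\}\le V(u)\le kn|u| .
\]
The ratio $W\{\sqrt n(\eta+u)/t\}/W(\sqrt n\eta)$ and its reciprocal are at most
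\begin{equation}
2(1+nu^2)\max(t^2,t^{-2}). \label{ratio}
\end{equation}
Also $\int(1+nu^2)e^{-V}du\le Cn(1+t+\delta)^3$ and $\int(1+nu^2)^{-1}e^{-V}du\ge1/(Cn)$. This proves (\ref{Q}) with $\Xi=\log W(\sqrt n\eta)-(n-2m)\rho(\delta)$.

\subsection{Integration over the scale}

Put
\[
\ell_S(\delta,t)=n\log t-2\sum_j\rho(tS_j-\delta),\qquad \Lambda_S(\delta)=\max_{t>0}\ell_S(\delta,t).
\]
Suppose $t>1$. Then $S_j\psi(tS_j-\delta)\ge S_j\psi(S_j)$ unless $|S_j|<\delta/(t-1)$, and in that case the shortfall is at most $|S_j|\min(L\delta,2k)$. For $t\le1$ we have $S_j\psi(tS_j-\delta)\le S_j\psi(S_j)+L\delta|S_j|$. By (\ref{scale}),
\begin{align*}
\partial_t\ell_S&\le-n(t-1)/t+n\min(L\delta,2k)\,\delta/(t-1)&&(t>1),\\
\partial_t\ell_S&\ge n(1/t-1)-Cn\delta&&(t\le1).
\end{align*}
Take $t_+=1/t_-=1+C_1\delta$ with $C_1$ a large constant. Then $\partial_t\ell_S\le-n\min(t-1,1)/4$ for $t>t_+$, and $\partial_t\ell_S\ge n(1/t-1)/2$ for $t<t_-$. So the maximum is attained in $[t_-,t_+]$. On this interval the error in (\ref{Q}) is $O(R)$, where
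\[
R=\log n+\sqrt n\,\delta .
\]
At $t=t_++d$ and at $t=t_-e^{-d}$, with $d\ge0$, we obtain
\begin{equation}
t^{n-2}Q_r(t)\le\exp\{\Xi+\Lambda_S(\delta)+CR+C\sqrt n\,d-n\min(d^2,d)/C\}. \label{tail}
\end{equation}
Integration gives an upper bound for $I_r$. For a lower bound, integrate over an interval of length $1/n$ to the right of the maximizer and use $\partial_t\ell_S\ge-Cn$. Hence, for $r$ near $S$ and all $\delta\ge0$,
\begin{equation}
\log I_r=\Xi+\Lambda_S(\delta)+O(R). \label{laplace}
\end{equation}

\subsection{The effect of the pre-test on the scale}

Differentiation of $Q_r$ gives
\begin{equation}
(\log Q_r)'(t)=-E_r\Big\{\sum r_i\psi(tr_i+uc_i-\delta)\Bigm| t\Big\}+\omega(t), \label{dQ}
\end{equation}
where $\omega$ is the contribution of $W$. If $W=1$, then $\omega=0$.

Let $W=A$, fix $t\in[1/2,2]$, and regard $q_r$ as a function $q(v)$ of $v=\sqrt n(\eta+u)/t$. Then $\log q(v)+2Lv^2$ is convex, so
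\begin{equation}
q(v)\le e^{2Ld_1d_2}\max\{q(v-d_1),q(v+d_2)\},\qquad d_1,d_2\ge0. \label{semi}
\end{equation}
Under (D1), this gives
\[
t\omega(t)=\frac{\tau\{q(\tau)+q(-\tau)\}}{\int_{-\tau}^\tau q(v)\,dv}\ge\tfrac12e^{-2L\tau^2}.
\]
Under (D2), $t\omega(t)$ is the mean of $2v^2/(1+v^2)$ for the density proportional to $Aq$. This function is at least $2/5$ on $|v|\ge1/2$. By (\ref{semi}) with $d_1=d_2=1$,
\[
\int_{|v|\le1/2}Aq\,dv\le4e^{2L}\int_{|v|\ge1/2}Aq\,dv .
\]
In both cases there is a constant $\gamma>0$, depending only on $L$ and $\tau$, such that
\begin{equation}
\omega(t)\ge2\gamma\quad\mbox{for } 1/2\le t\le2,\quad\mbox{when } W=A. \label{stein}
\end{equation}
Thus acceptance of the pre-test favours larger values of $\tilde\sigma/\sigma$, whatever the true slope.

\section{Power properties of sign changes}

Fix $\phi^{UT}\in\mathcal U_n(K)$. We find one transfer of rejection probability that gains power at near alternatives, and another that gains power at distant ones.

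\subsection{Near alternatives}

In this subsection $0<\delta\le n^{-0.4}$ and $\varepsilon=n^{-0.35}$. Note that $\varepsilon^3=o(1/n)$.

\paragraph{A block that is sensitive to the scale.}
There are numbers $y_1,\ldots,y_{m_1}$, none of them a knot, with
\begin{equation}
\sum\psi(y_j)=0,\qquad\sum\psi''(y_j)=0,\qquad\sum y_j\psi'(y_j)>0. \label{block}
\end{equation}
In case (a), take one negative number beyond the last knot and $l$ copies of $k/(lL)$, with $l$ large.

In case (b), the components of the odd curve $\Psi(y)=(\psi(y),\psi''(y),y\psi'(y))$ are linearly independent. Indeed, given a linear relation, let $y\to\infty$ along a sequence on which $\psi''(y)\to0$. This shows that the coefficient of $\psi$ is zero. A nontrivial relation between the other two components would make $\psi'$ a multiple of a normal density. Since $\Psi(0)=0$, there are therefore three points at which the vectors $\Psi'$ are independent. By the inverse function theorem, sums of three values of $\Psi$ cover an open set. Since $\Psi$ is odd, sums of six values cover a neighbourhood of the origin. This gives (\ref{block}).

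Put $w=15k/\kappa$ and $G(t)=2\sum\psi(ty_j)$. By repeating the list a fixed number of times, we arrange that
\begin{equation}
G(1)=0,\qquad \gamma G'(1)\ge4w. \label{G}
\end{equation}

\paragraph{The states.}
Divide the $m$ pairs into three groups.
\begin{itemize}
\item The \emph{block} has $m_1$ pairs, with $|S_j|=|y_j|$. By the pigeonhole principle, we can choose them so that their values of $|c_i|$ differ by $O(1/n)$.
\item There are $N=\lceil(K+1)\sqrt n/k\rceil$ \emph{large} pairs, with $|S_j|=M$.
\item The other $m_0=m-m_1-N$ pairs are \emph{small}, with $|S_j|=w/(2Ln)$.
\end{itemize}
The number $M$ is determined by (\ref{scale}) and is of exact order $\sqrt n$. The sum of $|S_j|$ over the pairs that are not large is $O(1)$.

In the \emph{state} $[a,b,\pm]$, the first $a$ large pairs and the first $b$ small pairs are positive, the other large and small pairs are negative, and $S_j=\pm y_j$ on the block. Any two states differ by a sign change. Let $r$ be near a state $S$.

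\paragraph{Concentration.}
By (\ref{tail}) and (\ref{laplace}), $P_r(|t-1|>\varepsilon)\le e^{-n^{0.3}/C}$. Under (D2), for $|t-1|\le\varepsilon$, the small pairs give $V''\ge n/C$ on a fixed neighbourhood of zero. So $V(u)\ge n\min(u^2,|u|)/C$, and (\ref{ratio}) yields $P_r(|u|>\varepsilon\mid t)\le e^{-n^{0.3}/C}$. Under (D1), $uc_i=0$ for all paired $i$. In both cases we may therefore assume that
\begin{equation}
|t-1|\le\varepsilon,\qquad |uc_i|\le\varepsilon\ \mbox{ for all paired } i. \label{good}
\end{equation}
The sums averaged below are $O(n)$, so this restriction causes an error of $o(1/n)$.

\paragraph{The distribution of $t$.}
Let $\pi$ be the density of $t$ under $P_r$, given $|t-1|\le\varepsilon$. On the same interval define the densities
\[
\pi_h(t)\propto e^{ht}\,t^{n-2}\exp\Big\{-2\sum\rho(tS_j)\Big\},\qquad |h|\le\gamma .
\]
They are the same for all states. Since $\psi'=O(1/n)$ on $[M/2,\infty)$, under (\ref{good}) we have
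\[
\sum r_i\psi(tr_i+uc_i-\delta)=2\sum S_j\psi(tS_j)+O(\varepsilon).
\]
It follows from (\ref{dQ}) that
\begin{equation}
\{\log(\pi/\pi_0)\}'=\omega+o(1). \label{tilt}
\end{equation}

Next, $\sum S_j^2\psi'(tS_j)=O(\sqrt n)$ on the interval. With (\ref{scale}), this gives
\begin{equation}
(\log\pi_0)'(t)=-2-n(t-1)+O\{\sqrt n|t-1|+n(t-1)^2\}. \label{pi0}
\end{equation}
So $\sqrt n(t-1)$ tends to a standard normal variable under $\pi_h$, together with its first two moments, uniformly in $|h|\le\gamma$. The mean of the left side of (\ref{pi0}) under $\pi_0$ is $\pi_0(1+\varepsilon)-\pi_0(1-\varepsilon)=o(1)$. Hence $t-1$ has mean $O(1/n)$ under $\pi_0$. As $G(t)=G'(1)(t-1)+O\{(t-1)^2\}$, the number
\[
\nu_n=n\int G\pi_0\,dt
\]
is bounded. Furthermore,
\[
\frac d{dh}\int G\pi_h\,dt=\mathrm{Cov}_{\pi_h}\{G(t),t\}=\frac{G'(1)+o(1)}n .
\]

The function $G$ is increasing on the interval, and an increasing likelihood ratio raises the mean of an increasing function. If $W=A$, then $\pi/\pi_\gamma$ is increasing, by (\ref{stein}) and (\ref{tilt}). If $W=1$, then $\pi/\pi_{-h}$ and $\pi_h/\pi$ are increasing for some $h=o(1)$. Using (\ref{G}), we conclude that
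\begin{equation}
n\int G\pi\,dt\ \begin{cases}=\nu_n+o(1)&\mbox{if }W=1,\\ \ge\nu_n+4w-o(1)&\mbox{if }W=A.\end{cases} \label{key}
\end{equation}

\paragraph{The effect of each change of sign.}
We now evaluate $\Gamma$ in (\ref{flip}). Replacing $r$ by $x(S)$ inside the sum costs $O(n^{-2})$ in total. The contributions of the three groups are as follows.
\begin{itemize}
\item A large pair contributes at least $-2k$.
\item A small pair contributes $w\{1+o(1)\}/n$ when it becomes positive, and $-w\{1+o(1)\}/n$ when it becomes negative. This is because, under (\ref{good}),
\[
\psi_\delta(tS_j+uc_i)+\psi_\delta(tS_j-uc_i)=\int_{uc_i-tS_j}^{uc_i+tS_j}\psi_\delta'=2LS_j\{1+o(1)\}.
\]
\item The block contributes $\int G\pi\,dt+o(1/n)$ when it goes from $-$ to $+$, and $-\int G\pi\,dt+o(1/n)$ when it goes from $+$ to $-$.
\end{itemize}
For the last statement, let $\pm c_{(j)}$ be the design values of the $j$th pair of the block. Taylor's formula gives
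\[
\sum_j\sum_\pm\psi_\delta(ty_j\pm uc_{(j)})=G(t)+\sum_j\psi''(y_j)\{u^2c_{(j)}^2+\delta^2/3\}+O(\varepsilon^3).
\]
The middle term is $O(\varepsilon^2/n)$, by (\ref{block}) and the choice of the pairs.

\paragraph{A path from rejection to acceptance.}
Put $b_0=\lfloor m_0/4\rfloor$, $b_1=\lfloor3m_0/4\rfloor$ and $J=\lceil\nu_n/w\rceil+2$. Then $b_1-b_0\ge\kappa n/5$, the integer $J$ is bounded, and $2w\le Jw-\nu_n<3w$. Consider three kinds of step, each with its own weight $W$:
\[
\begin{array}{lcl}
\mbox{step}&W&\mbox{lower bound for }n\Gamma\\ \hline
{}[a,b_0,-]\to[a-1,b_1,-]&1&n\{3k-2k-o(1)\}\\
{}[a,b,-]\to[a,b-J,+]&A&\nu_n+4w-Jw-o(1)\\
{}[a,b-J,+]\to[a,b-1,-]&1&-\nu_n+(J-1)w-o(1)
\end{array}
\]
Here $b_0<b\le b_1$. The bounds follow from the contributions above and (\ref{key}). Each exceeds $w/2$ for large $n$.

The second and third steps together reduce $b$ by one. So these steps form a finite path from $[N,b_0,-]$ to $[0,b_1,-]$. Near the first state $T_n^{UT}=2(K+1)+o(1)$, and near the last $T_n^{UT}=-2(K+1)+o(1)$.

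Start from any point near the first state and apply the sign changes of the path in turn. By (\ref{band}), $\phi^{UT}$ begins at $1$ and ends at $0$. It must therefore decrease at some step. By countable additivity, the same step gives a decrease of at least some $\zeta_0>0$ for a set of starting points of positive measure.

We have found a weight $W\in\{1,A\}$, a sign change $g$, a state $S$, and a set $B$ of points near $S$ with $\mu(B)>0$, such that for all $r\in B$,
\begin{gather}
\phi^{UT}(r)-\phi^{UT}(gr)\ge\zeta_0, \label{drop}\\
I_{gr}\ge(1+w\delta/n)I_r\quad\mbox{for }0<\delta\le n^{-0.4}\mbox{ and all }\eta. \label{near}
\end{gather}
This weight $W$ is used in the rest of the proof.

\subsection{Distant alternatives}

Fix $z_1>0$ with $\psi(z_1)<k$, and let $z_2$ be a large constant. Neither is to be a knot. Put $p_l=1/\{(z_1+z_2)\psi(z_l)\}$ for $l=1,2$, and $p=p_1+p_2$. Then
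\[
p_1z_1\psi(z_1)+p_2z_2\psi(z_2)=1,\qquad p_1\psi(z_1)=p_2\psi(z_2).
\]
For large $z_2$ we also have $p<\kappa/3$ and $p_2z_2>p_1z_1$. Define
\begin{align*}
H(\delta,t)&=\log t-\tfrac12\sum_{l=1}^2p_l\{\rho(tz_l+\delta)+\rho(tz_l-\delta)\},\\
D(\delta,t)&=p_2\psi_\delta(tz_2)-p_1\psi_\delta(tz_1).
\end{align*}
Let $H^0(\delta)$ and $H^\pm(\delta)$ be the maxima over $t$ of $H$ and $H\pm\delta D$. These functions have the form $\ell_S/n$ with fractional numbers of pairs. The argument of Section 4.2 shows that their maximizers are at most $1+C\delta$. We prove that, for a suitable $z_2$,
\begin{equation}
\max\{H^+(\delta),H^-(\delta)\}-H^0(\delta)\ge\min(\delta^2,\delta)/C,\qquad\delta\ge0. \label{gap}
\end{equation}

\paragraph{The choice of $z_2$.}
For large $z_2$, the functions $D$ and $\partial_tD$ have no common zero in $\delta\ge0$, $t>0$. (At a knot we take the right derivative.) Suppose instead that they have one along a sequence $z_2\to\infty$. Put $F(v)=\psi_\delta\{(1+\delta)v\}$ and $v_l=tz_l/(1+\delta)$. Then
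\begin{equation}
\frac{F(v_1)}{\psi(z_1)}=\frac{F(v_2)}{\psi(z_2)},\qquad
\frac{v_1F'(v_1)}{\psi(z_1)}=\frac{v_2F'(v_2)}{\psi(z_2)}. \label{zero}
\end{equation}
Whatever the value of $\delta$, the function $F$ is concave on $[0,\infty)$, with $F(v)\le\min\{(L+k)v,k\}$ and with $F(v)\ge\psi(v)$ for $v\ge1$.

The first equation in (\ref{zero}) therefore gives $v_1\ge\min(v_2,1)/C$. Since $v_1/v_2\to0$, it follows that $v_1\ge1/C$, that $v_2\to\infty$, and that $F(v_1)\to\psi(z_1)$. Fix $v^*\ge1$ with $\psi(v^*)>\psi(z_1)$. Eventually $v_1<v^*$, and concavity gives $F'(v_1)\ge\{\psi(v^*)-F(v_1)\}/v^*$. So $v_1F'(v_1)$ stays away from zero. But
\[
v_2F'(v_2)\le2\{k-F(v_2/2)\}\to0 .
\]
This contradicts the second equation in (\ref{zero}). We now fix $z_2$.

\paragraph{Large $\delta$.}
Convexity gives $\rho(x+\delta)+\rho(x-\delta)\ge2\rho(\delta)$. So $H^0(\delta)\le-pk\delta+o(\delta)$ as $\delta\to\infty$. The choice $t=\delta/z_2$ gives $H^+(\delta)\ge-p_1k\delta(1+z_1/z_2)$ for $\delta\ge z_2$. Since $p_2z_2>p_1z_1$, inequality (\ref{gap}) holds for all $\delta$ beyond some constant $\Delta$.

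\paragraph{Bounded $\delta$.}
The maximizer $t_\delta$ of $H(\delta,\cdot)$ is unique and continuous in $\delta$, and $t_0=1$. Both $D$ and $\partial_tD$ are continuous near the compact curve $\{(\delta,t_\delta):0\le\delta\le\Delta\}$, and they have no common zero on it. So there is $d_0>0$ with the following property. For every $\delta\le\Delta$ and $d\le d_0$, some $t$ with $|t-t_\delta|\le d$ has $|D(\delta,t)|\ge d/C$. At this point $H(\delta,t)\ge H^0(\delta)-Cd^2$. The left side of (\ref{gap}) is thus at least $\delta d/C-Cd^2$. Taking $d$ to be a small fixed multiple of $\delta$ completes the proof of (\ref{gap}).

\paragraph{Three further configurations.}
For $l=1,2$, give $\lfloor np_l/2\rfloor$ pairs the absolute value $z_l$. Give one more pair a bounded value chosen so that (\ref{scale}) holds, and set the remaining pairs to zero. In $S^+$ the $z_2$ pairs are positive and the $z_1$ pairs are negative. In $S^-$ these signs are reversed. In $S^0$ half of each kind are positive, up to rounding.

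In each case $\sum\psi(S_j)=O(1)$. By altering $O(\sqrt n)$ signs, we arrange that $T_n^{UT}<-K-1$ at $S^\pm$ and $T_n^{UT}>K+1$ at $S^0$. Let $B_0$ be the set of points near $S^0$, and let $g_\pm$ be sign changes that take $S^0$ to $S^\pm$. Then
\begin{equation}
\phi^{UT}=1\ \mbox{ on }B_0,\qquad\phi^{UT}=0\ \mbox{ on }g_+B_0\cup g_-B_0. \label{drop2}
\end{equation}

Rounding changes $\ell_S$ by $O(t+\delta)$, and each altered sign changes it by $O(\delta)$. All the maximizers are $O(1+\delta)$. Hence
\begin{equation}
\Lambda_{S^*}(\delta)=nH^*(\delta)-(2m-np)\rho(\delta)+O(R),\qquad *\in\{0,+,-\}. \label{Lfar}
\end{equation}
For the state $S$ of Section 5.1, the quantity $\rho(tS_j-\delta)-\rho(tS_j)-\rho(\delta)$ is $O(\delta)$ on each large pair and $O(t|S_j|)$ on each other pair. Hence
\begin{equation}
\Lambda_S(\delta)=\Lambda_S(0)-2m\rho(\delta)+O(R). \label{Lnear}
\end{equation}

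To compare (\ref{Lfar}) with (\ref{Lnear}), note that
\[
\rho(x)\le\tfrac12\{\rho(x+\delta)+\rho(x-\delta)\}\le\rho(x)+\rho(\delta).
\]
This holds because the derivative of the middle expression in $\delta$ is $\delta\psi_\delta'(x)$, which lies between $0$ and $\psi(\delta)$. Consequently,
\begin{equation}
0\le H^0(\delta)-H^0(0)+p\rho(\delta)\le p\rho(\delta)\le C\delta^2. \label{flat}
\end{equation}

Write $I(B)=\int_BI_r\,\mu(dr)$, and similarly for other sets. Put
\[
Z=\frac{\mu(B)}{\mu(B_0)}\exp\{\Lambda_S(0)-nH^0(0)\},
\]
which does not depend on $\delta$ or $\eta$. We apply (\ref{laplace}), in which $\Xi$ is common to all configurations. With (\ref{gap}) and (\ref{Lfar})--(\ref{flat}), it gives, for all $\delta\ge0$ and $\eta$,
\begin{gather}
I(g_+B_0)+I(g_-B_0)\ge\exp\{n\min(\delta^2,\delta)/C-CR\}\,I(B_0), \label{far1}\\
e^{-CR}\,I(B)\le Z\,I(B_0)\le e^{Cn\delta^2+CR}\,I(B). \label{far2}
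\end{gather}

\section{Exact comparison}

We combine the two transfers, giving the second a small weight. Define
\begin{gather*}
\chi=1_{gB}-1_B+Ze^{-n^{0.15}}\big(1_{g_+B_0}+1_{g_-B_0}-2\cdot1_{B_0}\big),\\
\phi^{RT}=\phi^{UT}+\zeta\chi(r),\qquad \phi^*=\phi^{UT}+\zeta W(T_n^{PT})\chi(r).
\end{gather*}
By (\ref{drop}) and (\ref{drop2}), we have $\phi^{UT}\ge\zeta_0$ wherever $\chi<0$, and $\phi^{UT}\le1-\zeta_0$ wherever $\chi>0$. So $\phi^{RT}$ is an invariant test when $\zeta>0$ is small enough. The test $\phi^*$ equals $\phi^{RT}$ if $W=1$, and it equals $\phi^{PTT}$ if $W=A$.

Suppose that $\theta=0$ and the errors are symmetric. Then sign changes preserve the distribution of $X$ and the value of $T_n^{PT}$. Hence $E\{W(T_n^{PT})\chi(r)\}=0$, which is (I1).

By (\ref{power}), the gain in power under $f$ is a fixed positive multiple of $\Pi_1+\Pi_2$, where
\begin{align*}
\Pi_1&=I(gB)-I(B),\\
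\Pi_2&=Ze^{-n^{0.15}}\{I(g_+B_0)+I(g_-B_0)-2I(B_0)\}.
\end{align*}
There are three cases.

\emph{Case 1: $0<\delta\le n^{-0.45}$.} By (\ref{near}), $\Pi_1\ge(w\delta/n)I(B)$. By (\ref{flip}) and (\ref{far2}),
\[
\Pi_2\ge-4kn\delta\exp(Cn^{0.1}-n^{0.15})\,I(B).
\]
So $\Pi_1+\Pi_2\ge w\delta I(B)/(2n)>0$. As $\delta\to0$, $I(B)$ has a positive limit. The derivative of the gain at $\theta=0$ is therefore positive as well.

\emph{Case 2: $n^{-0.45}\le\delta\le n^{-0.4}$.} Again $\Pi_1>0$. Here $R=o(n\delta^2)$, so the exponential factor in (\ref{far1}) exceeds $2$ and $\Pi_2>0$.

\emph{Case 3: $\delta\ge n^{-0.4}$.} Here both $R$ and $n^{0.15}$ are $o\{n\min(\delta^2,\delta)\}$, uniformly in $\delta$. By (\ref{far1}) and (\ref{far2}), $\Pi_2>I(B)\ge-\Pi_1$.

This proves (I2). None of the requirements on $n$ involved $\phi^{UT}$, $\delta$ or $\eta$. We have obtained the main theorem.

\begin{description}
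\item{\textit{Result} (i):} \emph{Let the score and the design satisfy the assumptions of Section 2, and fix $K>0$ and $\tau>0$. There is $n_0=n_0(\psi,\kappa,K,\tau)$ with the following property. For every $n\ge n_0$ and every $\phi^{UT}\in\mathcal U_n(K)$, there is an invariant test $\phi^{RT}$ such that either $\phi^{RT}$ or the test $\phi^{PTT}$ in (\ref{ptt}) improves on $\phi^{UT}$ in the sense of {\rm(I1)} and {\rm(I2)}. In particular, every test in $\mathcal U_n(K)$ is inadmissible under $f$.}
\end{description}

By Section 3.1, Result (i) applies to the best invariant tests. Such a test maximizes, among invariant tests of its size, either the power at one value of $\delta$ or the derivative of the power at zero. So the invariant test $\phi^{RT}$ cannot satisfy (I1) and (I2), and the improvement must come from the PTT.

\begin{description}
\item{\textit{Result} (ii):} \emph{Under the same assumptions, fix $\alpha\in(0,1)$, $\lambda>0$ and $\tau>0$. Let $\phi^{UT}$ be the locally best invariant test of size $\alpha$ under $f$, or the most powerful invariant test of size $\alpha$ against $\theta/\sigma=\lambda/\sqrt n$. For all large $n$ there is a pre-test test (\ref{ptt}) with the same null rejection probability as $\phi^{UT}$, for every $\beta$, every $\sigma$ and every continuous symmetric error distribution, whose power under $f$ satisfies}
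\[
\Pi^{PTT}(\theta,\beta,\sigma)>\Pi^{UT}(\theta,\beta,\sigma)\qquad\mbox{for all }\theta>0,\ \beta\in\mathbb R,\ \sigma>0 .
\]
\end{description}

Some restriction such as (\ref{band}) is needed in Result (i). This can be seen by the method of distant alternatives of Stein (1956). Let $\mathbf 1$ be the vector of ones, take $0<d<\min_b\|\mathbf1-b\bc\|_1$, and put
\[
\mathcal B=\bigcup_{\theta>0,\ \beta\in\mathbb R}\{x:\|x-\theta\mathbf1-\beta\bc\|_1<d\theta\}.
\]
This set is open, invariant and disjoint from $-\mathcal B$. Under $f$, the test $1_{\mathcal B}$ therefore has size in $(0,1/2]$.

Let $\phi$ be a test with no larger size and with power nowhere smaller. Suppose that $\phi<1$ on a subset of $\mathcal B$ of positive measure. Then the same is true within some ball $\|x-\theta\mathbf1-\beta\bc\|_1<d'\theta$ with $d'<d$. Keep this $\theta$ and $\beta$ fixed, and let $\sigma\to0$. The type II error of $\phi$ is at least a positive multiple of $\sigma^{-n}e^{-kd'\theta/\sigma}$. By Markov's inequality, that of $1_{\mathcal B}$ is $O(e^{-k'd\theta/\sigma})$ for every $k'<k$. This is a contradiction when $k'd>kd'$. So $\phi\ge1_{\mathcal B}$ almost everywhere, and the condition on the size forces equality.

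\begin{description}
\item{\textit{Result} (iii):} \emph{Under the assumptions of Section 2, the invariant test $1_{\mathcal B}$ is admissible under $f$. Thus Result (i) does not extend to all invariant tests.}
\end{description}

\section{Illustrative Example - Huber's Score}

Yunus and Khan (2007) use the score $\psi(x)=\max\{-k,\min(x,k)\}$ with $k=1.28$. Their three designs put equal numbers of observations at $\{0,1\}$, at $\{-1,0\}$ and at $\{-1,1\}$. The first two satisfy (D1) and the third satisfies (D2). So Results (i) and (ii) cover all three when $n$ is large and the scale is unknown. For the first two designs the pre-test is an ordinary two-sided test, and its critical value can be chosen freely.

For this score the block in (\ref{block}) can be taken as $(k/2,\,k/2,\,-2k)$. Before repetition it gives
\[
G(t)=2k(t-1),\qquad 1/2\le t\le2 .
\]
At the estimated scale these residuals contribute nothing to the M-statistic, and neither do their negatives. If the scale has been overestimated, the positive residuals deserve larger scores, while the score of the negative one stays at $-k$. The pattern is then evidence for $\theta>0$. By (\ref{stein}), acceptance of the pre-test points to such an overestimate at every true slope. An invariant test cannot use this information. For the linear score of the normal model, $G(1)=0$ forces $G\equiv0$, which agrees with the optimality of the $t$-test.

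The third design is the two-sample problem. The variables $Y_i=c_iX_i$ form two samples of equal size with locations $\beta+\theta$ and $\beta-\theta$ and a common unknown scale. Result (ii) shows that, with Huber or logistic errors and large samples, the locally best invariant one-sided test of equal locations is inadmissible. It is improved by a pre-test of any guess at the common location. Here a sign change simply exchanges observations between the samples. The size is therefore preserved for every common continuous distribution, symmetric or not.

\section{Concluding Remarks}

For the errors and designs considered here, a pre-test on the slope can increase the power of the best invariant test of the intercept at every alternative, once the sample is large. There is no cost in size, and the robustness of the size to the error distribution is retained exactly. One slope and an unknown scale are enough for this to happen. The parallel between pre-test estimation and pre-test testing drawn by Yunus and Khan (2007) thus extends to the uniform dominance that Stein (1964) found for the variance.

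The results concern admissibility and do not supply a procedure for routine use. The RT differs from the UT only on very unusual samples, so the gain established is very small. Part of the RT is located by an existence argument, and $n_0$ has not been computed. The gain in power is proved under the assumed density only. Two-sided alternatives, designs that satisfy neither (D1) nor (D2), and the largest attainable gain are not settled here.

\bigskip
\noindent{\bf References}
\medskip

\newcommand{\refitem}{\par\noindent\hangindent 15pt}

\refitem Bechhofer, R.E. (1951). The effect of preliminary test of significance on the size and power of certain tests of univariate linear hypotheses. Ph.D. Thesis, Columbia University.

\refitem Bozivich, H., Bancroft, T.A. and Hartley, H.O. (1956). Power of analysis of variance test procedures for certain incompletely specified models. {\em Ann. Math. Statist.} \textbf{27}, 1017--1043.

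\refitem Brown, L.D. (1968). Inadmissibility of the usual estimators of scale parameters in problems with unknown location and scale parameters. {\em Ann. Math. Statist.} \textbf{39}, 29--48.

\refitem Brown, L.D. (1990). An ancillarity paradox which appears in multiple linear regression. {\em Ann. Statist.} \textbf{18}, 471--493.

\refitem Brown, L.D. and Fox, M. (1974). Admissibility in statistical problems involving a location or scale parameter. {\em Ann. Statist.} \textbf{2}, 807--814.

\refitem Huber, P.J. (1964). Robust estimation of a location parameter. {\em Ann. Math. Statist.} \textbf{35}, 73--101.

\refitem Kopp-Schneider, A., Calderazzo, S. and Wiesenfarth, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. {\em Biom. J.} \textbf{62}, 361--374.

\refitem Lehmann, E.L. and Romano, J.P. (2005). {\em Testing Statistical Hypotheses}, 3rd ed. Springer, New York.

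\refitem Lehmann, E.L. and Stein, C.M. (1953). The admissibility of certain invariant statistical tests involving a translation parameter. {\em Ann. Math. Statist.} \textbf{24}, 473--479.

\refitem Marden, J. and Perlman, M.D. (1980). Invariant tests for means with covariates. {\em Ann. Statist.} \textbf{8}, 25--63.

\refitem Portnoy, S. and Stein, C. (1971). Inadmissibility of the best invariant test in three or more dimensions. {\em Ann. Math. Statist.} \textbf{42}, 799--801.

\refitem Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)} \textbf{34}, 335--343.

\refitem Saleh, A.K.Md.E. and Sen, P.K. (1982). Non-parametric tests for location after a preliminary test on regression. {\em Comm. Statist. Theory Methods} \textbf{11}, 639--651.

\refitem Sen, P.K. (1982). On M-tests in linear models. {\em Biometrika} \textbf{69}, 245--248.

\refitem Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

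\refitem Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. {\em Ann. Math. Statist.} \textbf{27}, 616--623.

\refitem Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. {\em Ann. Inst. Statist. Math.} \textbf{16}, 155--160.

\refitem Yunus, R.M. and Khan, S. (2007). Increasing power of the test through pre-test - a robust method. arXiv:0710.1919.

\end{document}
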